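\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bt}{\boldsymbol{\vartheta}}

\title{\LARGE\bf Time-uniform stability and propagation of chaos for observed quantum graphon systems with a stable global attractor and merging filters}
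\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-level quantum particles that interact through a dense weighted graph and are observed by homodyne detection or photon counting, without feedback. We assume that the averaged graphon equation has a globally attracting, linearly stable equilibrium, at which the one-particle filters are irreducible and can merge. We prove that the graphon system is then Lipschitz in the cut norm, uniformly in time. We also prove that the conditional state of $N$ particles follows it for all times, with an error of order $N^{-1/2}$ plus the cut distance. Any initial state, entangled or not, adds only an exponentially decaying term. Errors are averaged over the particles, and they compare either laws or filters fed by the same record. For irreducible filters, the assumptions are also necessary for our stability estimate. We verify them in a weak coupling regime and in a class of models with arbitrarily strong coupling.
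\end{abstract}

\section{Introduction}
Graphons describe limits of dense graphs \cite{lovasz}, and they lead to continuum models for particles with heterogeneous interactions \cite{bcw}. For classical particles, such models remain accurate for all times under dissipativity assumptions \cite{bw}. For exchangeable classical particles, a stable and globally attracting equilibrium suffices \cite{ying,dt,ch}.

The mean-field limit of continuously observed quantum particles is due to Kolokoltsov \cite{kol}; see \cite{kolsurvey,bgh} for later developments. Chalal, Amini, Guo and Amini \cite{source} introduced its graphon version. Their stability theorem bounds the mean square distance on $[0,T]$ between the systems with graphons $W$ and $\hat W$ by $C(T)\|\hat W-W\|_\square$, where $C(T)$ comes from Gr\"onwall's lemma. For photon counting they take a unitary measurement operator. The same authors proved propagation of chaos for block graphons and perfect detection \cite{gqfs}. On the complete graph, Guo \cite{guo} treats mixed states and imperfect homodyne detection, with rate $N^{-1/4}$, and $N^{-1/2}$ for faithful initial states. Quantitative limits for the averaged dynamics are given in \cite{ac,glw}.

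The estimates of \cite{source,gqfs,guo} concern a fixed time interval, whereas a filter is meant to run indefinitely. There are two obstacles to removing this restriction. The particles become entangled, so there is no empirical measure to which the stability of the limit equation could be applied. Moreover, each particle is conditioned on $N$ records of growing length, so estimates on the averaged state do not suffice.

The purpose of this paper is to obtain estimates valid for all times. We work in finite dimension, without feedback, and under two qualitative assumptions on the limit system. Assumption (S) asks that the averaged equation have a globally attracting, linearly stable equilibrium. Assumption (F) asks that the one-particle dynamics at this equilibrium be irreducible, and that two filters reading the same record come close with positive probability. Under (S) and (F), and on average over the labels, we prove the following.
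\begin{itemize}
\item At every time, the mean trace distance between two graphon systems with the same initial data is at most $C\|\hat W-W\|_\square$ (Theorem \ref{thm:stab}). The bound of \cite{source} gives $C(T)\|\hat W-W\|_\square^{1/2}$ for first moments. Different initial data are forgotten exponentially fast, and for irreducible filters this property is equivalent to (S) and (F).
\item On any graph with weights in $[0,1]$ and step kernel $W^N$, a particle decouples from all the others and follows its graphon filter, with error $C(N^{-1/2}+\|W^N-W\|_\square)$ at every time (Theorem \ref{thm:chaos}). This is for the matching product initial state. Any other initial state adds at most $Ce^{-\lambda t}$.
\end{itemize}
Both detection schemes and all efficiencies are allowed. We know of no earlier time-uniform mean-field limit for the conditional state, even on the complete graph. We compare laws, and filters driven by the same \emph{record}, whereas \cite{source,gqfs,guo} use the same \emph{innovation}; see Remark \ref{rem:coupling}.

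Several ideas are borrowed. Summing local errors against the forgetting of a filter is classical \cite{lo}, and so are rank-one criteria for forgetting \cite{kr}. The stability of a single quantum filter is studied in \cite{vh,bfpp,abbp,bagg}, and we prove the version that we need. Testing a particle generator on the limit flow is the method of \cite{ying,dt,ch}. Representing states by the outcomes of an informationally complete measurement is common in tomography and numerics \cite{hkp,lccc}. Our main step combines these last two ideas. The outcomes obey a master equation with signed rates, and the generator method does not need positive rates. It does need the limit flow to be stable on certain non-positive matrices, which we deduce from (S) and irreducibility.

Section \ref{sec:graphon} fixes the graphon notation and Section \ref{sec:particles} describes the particle system. The main results are stated and proved in Section \ref{sec:main}. Section \ref{sec:examples} gives examples and a counterexample, and Section \ref{sec:conc} concludes.

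\subsection{Notations}
Let $d\ge2$. We write $\mathcal M$ for the Hermitian $d\times d$ matrices and $\cS\subset\mathcal M$ for the density matrices, also called states. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $|X|=(X^\dag X)^{1/2}$. Distances in $\mathcal M$ refer to $\|\cdot\|_1$, and $\dK$ is the associated $1$-Wasserstein distance between laws on $\cS$. For a linear map $P$ on $\mathcal M$, $\|P\|_0$ is its norm on traceless matrices. We fix a Hilbert--Schmidt orthonormal basis $(B_\alpha)$ of $\mathcal M$.

A subscript $q$ indicates action on the $q$-th tensor factor, and $\tr_q$ traces out that factor. The positive constants $C,c,\lambda$ may change from line to line. They depend on the model and on the reference graphon $W$, but not on time, $N$, the other graph or the initial data.

\section{Generalities on graphons}\label{sec:graphon}
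Let $I=[0,1]$. A graphon is a symmetric measurable map $W:I^2\to[0,1]$. The cut norm of a bounded kernel is $\|U\|_\square=\sup_{J,J'\subset I}|\int_{J\times J'}U|$. For real $\phi$ one has \cite[Lemma 8.11]{lovasz}
\begin{equation}\label{eq:cut}
\int_I\Big|\int_IU(u,v)\phi(v)\,\dd v\Big|\dd u\le4\|U\|_\square\|\phi\|_\infty .
\end{equation}

\begin{definition}[Step kernel]
A weighted graph on $\{1,\dots,N\}$ is a symmetric matrix $\xi$ with entries in $[0,1]$ and zero diagonal. Its step kernel $W^N$ equals $\xi_{pq}$ on $I_p\times I_q$, where $I_q=(\frac{q-1}N,\frac qN]$.
\end{definition}

\begin{definition}[Profiles]
A profile is an element of $\sE=L^1(I;\mathcal M)$, with norm $\|m\|_\sE=\int_I\|m^u\|_1\dd u$. We write $\sE_0$ for the traceless profiles and $\sP$ for the $\cS$-valued ones. For $R\ge1$, $\mathsf B_R$ is the convex set of profiles with $\tr m^u=1$ and $\|m^u\|_1\le R$ for almost every $u$.
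\end{definition}

\section{Interacting quantum particles}\label{sec:particles}
Fix $\tilde H\in\mathcal M$, a $d\times d$ matrix $L$, an efficiency $\eta\in(0,1]$, and a Hermitian operator $A$ on $\mathbb C^d\otimes\mathbb C^d$ that commutes with the swap. For $H\in\mathcal M$ put
\[
\cL_HX=-\iu[H,X]+LXL^\dag-\tfrac12\{L^\dag L,X\}.
\]
On the graph $\xi$, the Lindblad generator of the particles is
\[
\cL^N=\sum_q(\cL_{\tilde H})_q-\frac{\iu}{N}\sum_{p<q}\xi_{pq}[A_{pq},\,\cdot\,].
\]
Particle $q$ produces a record $Y^q$. Under a reference probability $\Q$ the records are independent.

\paragraph{Homodyne detection} $Y^q$ is a Brownian motion, $Z^q=Y^q$, and $\cC X=\sqrt\eta\,(LX+XL^\dag)$.

\paragraph{Photon counting} $Y^q$ is a Poisson process of rate one, $Z^q_t=Y^q_t-t$, and $\cC=\mathcal J-\mathrm{Id}$, where $\mathcal JX=\eta LXL^\dag$.

\smallskip
In both cases the linear Belavkin equation is
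\begin{equation}\label{eq:lin}
\dd\bt_t=\cL^N\bt_t\,\dd t+\sum_q\cC_q\bt_{t-}\,\dd Z^q_t,\qquad\bt_0=\br^N_0 .
\end{equation}
The physical probability $\PP$, with expectation $\E$, has density $\tr\bt_t$ on the $\sigma$-field $\mathcal F_t$ of the records up to time $t$. The conditional state $\br^N_t=\bt_t/\tr\bt_t$ solves the usual nonlinear Belavkin equation under $\PP$. Its mean is $\bar\br_t=\EQ\bt_t=e^{t\cL^N}\br^N_0$, and its $q$-th marginal is denoted by $\rho^q_t$.

We recall standard properties of equations of the form \eqref{eq:lin}, valid for any bounded, deterministic, time-dependent Hamiltonian \cite{bh,bg}. The propagator $\Lambda_{s,t}$ is completely positive and depends only on the increments of the records in $(s,t]$. It satisfies $\Lambda_{s,t}=\Lambda_{r,t}\Lambda_{s,r}$, and it is a tensor product for non-interacting subsystems. Its mean $P_{s,t}=\EQ\Lambda_{s,t}$ is the trace-preserving Lindblad propagator. Hence, for Hermitian $X$,
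\begin{equation}\label{eq:contr}
\EQ\|\Lambda_{s,t}X\|_1\le\EQ\tr\Lambda_{s,t}|X|=\|X\|_1 .
\end{equation}
If a term $V_t$ is added to the Hamiltonian, the new solution $\bt$ satisfies
\begin{equation}\label{eq:duh}
\bt_t=\Lambda_{s,t}\bt_s+\int_s^t\Lambda_{r,t}X_r\,\dd r,\qquad X_r=-\iu[V_r,\bt_r].
\end{equation}
For counting this is the pathwise Duhamel formula. For homodyne detection $\Lambda_{s,t}$ is invertible, and one applies It\^o's formula to $\Lambda_{s,t}^{-1}\bt_t$.

\begin{definition}[One-particle filter]
For one particle with Hamiltonian $(H_t)$ and $\gamma\in\cS$, let $\Gamma_{s,t}\gamma$ be $\Lambda_{s,t}\gamma$ divided by its trace. In the counting case, a click that annihilates the current state restarts the filter from $\one/d$. We write $\PP_\rho$ and $\E_\rho$ for the physical law and expectation with initial state $\rho$.
\end{definition}

With this convention, $\Gamma_{s,t}=\Gamma_{r,t}\circ\Gamma_{s,r}$ and $\Lambda_{s,t}\gamma=\tr(\Lambda_{s,t}\gamma)\,\Gamma_{s,t}\gamma$ always hold.

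\section{Graphon models over an infinite horizon}\label{sec:main}
\subsection{Quantum graphon system}
Set $A^\rho=\tr_2(A(\one\otimes\rho))$ and
\[
h^u_W[m]=\int_IW(u,v)A^{m^v}\dd v,\qquad F_W(m)^u=\cL_{\tilde H+h^u_W[m]}\,m^u .
\]
We have $\|h_W^u[m]\|\le\|A\|\,\|m\|_\sE$. For $m\in\mathsf B_R$, applying \eqref{eq:cut} entrywise gives
\begin{equation}\label{eq:field}
\int_I\|h^u_{\hat W}[m]-h^u_W[m]\|\,\dd u+\|F_{\hat W}(m)-F_W(m)\|_\sE\le CR^2\|\hat W-W\|_\square .
\end{equation}
The graphon system of \cite{source}, started from $m_0\in\sP$, is
\begin{equation}\label{eq:graphon}
\dd\gamma^u_t=\cL_{H^u_t}\gamma^u_t\,\dd t+\dd\mathsf M^u_t,\qquad H^u_t=\tilde H+h^u_W[m_t],\qquad m^u_t=\E\gamma^u_t .
\end{equation}
With $\gamma=\gamma^u_{t-}$, the martingale increment $\dd\mathsf M^u_t$ in the two detection schemes is respectively
\[
\big(\cC\gamma-\tr(\cC\gamma)\gamma\big)\big(\dd Y^u_t-\tr(\cC\gamma)\dd t\big)
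\quad\text{and}\quad
\Big(\frac{\mathcal J\gamma}{\tr\mathcal J\gamma}-\gamma\Big)\big(\dd Y^u_t-\tr(\mathcal J\gamma)\dd t\big).
\]

The mean solves the \emph{averaged equation} $\dot m=F_W(m)$. The map $F_W$ is a continuous quadratic polynomial from $\sE$ to $\sE_0$. Each $m^u$ evolves by a Lindblad propagator, so $\|m^u_t\|_1$ is nonincreasing. The averaged equation thus has a smooth global semiflow $\Phi_t$ on $\sE$, which preserves $\sP$ and each $\mathsf B_R$. Its first two derivatives are bounded on bounded sets and bounded time intervals.

Given $m_t=\Phi_tm_0$, let $\Lambda^u,\Gamma^u,P^u$ be the one-particle objects of the Hamiltonian $(H^u_t)$. We call $\Gamma^u_{0,t}m^u_0$ the \emph{$W$-filter of label $u$}. It can be evaluated on any record. Under its own physical law it solves \eqref{eq:graphon}, and we then denote its law at time $t$ by $\nu^u_t$. No joint construction over all labels will be needed.

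\begin{definition}
A Hamiltonian $H\in\mathcal M$ is \emph{irreducible} if no proper nonzero subspace is invariant under both $L$ and $G=-\iu H-\frac12L^\dag L$. It is \emph{merging} if, for the constant Hamiltonian $H$, all $\rho,\gamma\in\cS$ and all $\varepsilon>0$, there is $t$ such that $\PP_\rho(\|\Gamma_{0,t}\rho-\Gamma_{0,t}\gamma\|_1<\varepsilon)>0$.
\end{definition}

If $H$ is irreducible, then $e^{t\cL_H}\rho$ converges to a positive definite state that does not depend on $\rho\in\cS$ \cite[Chapter 7]{wolf}. Our assumptions concern only the reference graphon $W$.
\begin{itemize}
\item[(S)] There is $m_*\in\sP$ with $F_W(m_*)=0$ such that $\Phi_tm\to m_*$ in $\sE$ for every $m\in\sP$, and $e^{tDF_W(m_*)}$ decays exponentially in operator norm on $\sE_0$.
\item[(F)] Every element of the essential range $\mathcal K$ of $u\mapsto H^u_*=\tilde H+h^u_W[m_*]$ is irreducible and merging.
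\end{itemize}
Note that $\mathcal K$ is compact.

\subsection{Preliminary estimates}
For one particle, define
\[
T^\gamma_{s,t}X=\Lambda_{s,t}X-\tr(\Lambda_{s,t}X)\,\Gamma_{s,t}\gamma,\qquad
\kappa(s,t)=\sup_{\rho,\gamma\in\cS}\EQ\|T^\gamma_{s,t}\rho\|_1\le2 .
\]
Then $\EQ\|T^\gamma_{0,t}\rho\|_1=\E_\rho\|\Gamma_{0,t}\rho-\Gamma_{0,t}\gamma\|_1$. By linearity, $\EQ\|T^\gamma_{s,t}X\|_1\le\kappa(s,t)\|X\|_1$ on $\mathcal M$. Since $T^\gamma_{s,t}\gamma=0$, we have $T^\gamma_{s,t}=T^{\Gamma_{s,r}\gamma}_{r,t}T^\gamma_{s,r}$. Conditioning on $\mathcal F_r$ gives
\begin{equation}\label{eq:sub}
\kappa(s,t)\le\kappa(s,r)\,\kappa(r,t).
\end{equation}

\begin{lemma}[Forgetting]\label{lem:forget}
(i) Let $H$ be irreducible. If $H^n_s\to H$ uniformly on $[0,t]$ and $\gamma_n\to\gamma$ in $\cS$, then $\Lambda^n_{0,t}\gamma_n\to\Lambda_{0,t}\gamma$ in $L^1(\Q)$ and $\Gamma^n_{0,t}\gamma_n\to\Gamma_{0,t}\gamma$ in $\Q$-probability.

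(ii) Let $\mathcal K$ be a compact set of irreducible merging Hamiltonians. There are $r_0,C,\lambda>0$ such that, if $\sup_{t\ge t_0}\|H_t-H\|\le r_0$ for some $H\in\mathcal K$ and $t_0\ge0$, then
\[
\kappa(s,t)+\|P_{s,t}\|_0\le Ce^{\lambda t_0}e^{-\lambda(t-s)},\qquad0\le s\le t .
\]
\end{lemma}

\begin{IEEEproof}
(i) The first convergence follows from \eqref{eq:contr} and \eqref{eq:duh}. The second follows once $\Lambda_{0,t}\gamma\ne0$ holds $\Q$-almost surely. For homodyne detection this is a consequence of invertibility.

For counting, the evolution between clicks maps $X\ge0$ to a matrix that dominates $e^{sG}Xe^{sG^\dag}$. If $\psi\ne0$, the analytic map $s\mapsto Le^{sG}\psi$ is not identically zero. Otherwise the span of the vectors $e^{sG}\psi$ would be invariant under $G$ and annihilated by $L$. This forces $L=0$, which contradicts irreducibility because $G$ has an eigenvector. Thus each click annihilates the state with probability zero.

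(ii) Take first a constant Hamiltonian $H\in\mathcal K$, and let $\varepsilon=1/16$. By (i) and Fatou's lemma, the probability in the definition of merging is lower semicontinuous in $(\rho,\gamma)$. By compactness there are $p>0$ and times $t_1,\dots,t_n$ such that every pair becomes $\varepsilon$-close, at one of these times, with probability at least $p$.

The finite sums of the $t_i$ form a locally finite set. Let $\tau$ be the first time in this set at which the two filters are $\varepsilon$-close. Under $\PP_\rho$, given $\mathcal F_s$, the later increments of the record have law $\PP_{\Gamma_{0,s}\rho}$. Repeated attempts therefore give $\PP_\rho(\tau>j\max_it_i)\le(1-p)^j$. Moreover, for all $\rho',\gamma'\in\cS$,
\[
\E_{\rho'}\|\Gamma_{0,t}\rho'-\Gamma_{0,t}\gamma'\|_1=\EQ\|T^{\gamma'}_{0,t}(\rho'-\gamma')\|_1\le2\|\rho'-\gamma'\|_1 .
\]
Conditioning at $\tau$, we find $\kappa(0,t)\le2\varepsilon+2(1-p)^j$ for $t\ge j\max_it_i$. Hence there is $t_H>0$ with $\kappa(0,t_H)\le\frac14$ and $\|P_{0,t_H}\|_0\le\frac14$.

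By (i) and the compactness of $\cS^2$, there is $r_H>0$ such that both quantities are at most $\frac12$ for every time-dependent Hamiltonian within distance $r_H$ of $H$. By \eqref{eq:sub}, they decay exponentially as long as the Hamiltonian stays in this ball. Cover $\mathcal K$ by finitely many balls of radii $r_H/2$, and let $r_0$ be the smallest of these radii. Before time $t_0$, use $\kappa\le2$ and $\|P\|_0\le1$.
\end{IEEEproof}

\smallskip
We next couple one particle to an arbitrary finite-dimensional system, which has its own Hamiltonian $H'$ and its own observed channels. The total Hamiltonian is $H_t\otimes\one+\one\otimes H'+V_t$, with $V_t$ deterministic and bounded. Let $\br_t$ be the state conditioned on all records, $\rho^1_t$ the marginal of the particle, and $\bar\br_t=\E\br_t$. Given $\gamma_0\in\cS$, evaluate $\gamma_t=\Gamma_{0,t}\gamma_0$ on the record of the particle, and put
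\[
\cR_tX=X-\gamma_t\otimes\tr_1X .
\]
Let $\nu_t$ be the law of $\Gamma_{0,t}\gamma_0$ under $\PP_{\gamma_0}$. The next lemma bounds the conditional error by a quantity that involves only the averaged state.

\begin{lemma}[Decoupling]\label{lem:dec}
Suppose that $\kappa(s,t)+\|P_{s,t}\|_0\le C_0e^{-2\lambda(t-s)}$ for all $s\le t$. Then, with $C$ depending only on $C_0$ and $d$,
\[
\E\|\cR_t\br_t\|_1+\dK\big(\Law(\rho^1_t),\nu_t\big)\le Ce^{-\lambda t}\|\cR_0\br_0\|_1+C\int_0^te^{-\lambda(t-s)}\sqrt{\tr(\bar\br_sV_s^2)}\,\dd s .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda^0=\Lambda\otimes\Lambda'$ be the propagator without $V$. By \eqref{eq:duh},
\begin{equation}\label{eq:split}
\bt_t=\Lambda^0_{0,t}(\gamma_0\otimes\tr_1\br_0)+\Lambda^0_{0,t}\cR_0\br_0+\int_0^t\Lambda^0_{s,t}X_s\,\dd s .
\end{equation}
Both $\cR_0\br_0$ and $X_s$ are Hermitian and traceless. The Cauchy--Schwarz inequality gives
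\[
\EQ\|X_s\|_1\le2\,\EQ\big[\|V_s\bt_s^{1/2}\|_2\|\bt_s^{1/2}\|_2\big]\le2\sqrt{\tr(\bar\br_sV_s^2)} .
\]

We have $\E\|\cR_t\br_t\|_1=\EQ\|\cR_t\bt_t\|_1$, and $\cR_t$ annihilates the first term of \eqref{eq:split}. Write an $\mathcal F_s$-measurable Hermitian $X$ as $\sum_\alpha B_\alpha\otimes X^\alpha$. Each $X^\alpha$ is Hermitian with $\|X^\alpha\|_1\le\|X\|_1$, and
\[
\cR_t\Lambda^0_{s,t}X=\sum_\alpha T^{\gamma_s}_{s,t}B_\alpha\otimes\Lambda'_{s,t}X^\alpha .
\]
Under $\Q$, the two factors are independent given $\mathcal F_s$. By \eqref{eq:contr}, $\EQ\|\cR_t\Lambda^0_{s,t}X\|_1\le C\kappa(s,t)\EQ\|X\|_1$. This proves the bound on $\E\|\cR_t\br_t\|_1$.

Since $\|\rho^1_t-\gamma_t\|_1\le\|\cR_t\br_t\|_1$, it remains to compare the $\PP$-law of $\gamma_t$ with $\nu_t$. Let $\varphi$ be $1$-Lipschitz on $\cS$, normalized so that $|\varphi|\le2$. Insert \eqref{eq:split} into $\E\varphi(\gamma_t)=\EQ[\tr\bt_t\,\varphi(\gamma_t)]$. The first term gives $\nu_t(\varphi)$. In the others, condition on $\mathcal F_s$ and average out $\Lambda'_{s,t}$, whose mean preserves the trace. This leaves expressions
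\[
\EQ\big[\tr(\Lambda_{s,t}X)\,\varphi(\Gamma_{s,t}\gamma)\big],
\]
where $\gamma\in\cS$ and $X\in\mathcal M$ is the traceless one-particle marginal of $\cR_0\br_0$ or of $X_s$.

Put $r=(s+t)/2$ and $\sigma=\one/d$. We have
\[
\tr(\Lambda_{s,t}X)\,(\Gamma_{s,t}\gamma-\Gamma_{r,t}\sigma)=\big(T^\sigma_{r,t}-T^{\Gamma_{s,r}\gamma}_{r,t}\big)\Lambda_{s,r}X .
\]
So replacing $\Gamma_{s,t}\gamma$ by $\Gamma_{r,t}\sigma$ costs at most $2\kappa(r,t)\|X\|_1$. By independence, the new expectation is $\EQ[\tr(\Lambda_{r,t}P_{s,r}X)\varphi(\Gamma_{r,t}\sigma)]$, whose modulus is at most $2\|P_{s,r}\|_0\|X\|_1$. The total is at most $4C_0e^{-\lambda(t-s)}\|X\|_1$, and Kantorovich duality finishes the proof.
\end{IEEEproof}

\smallskip
The last estimate extends (S) to profiles that are not positive but have nearly positive local averages. Let $\Pi_k$ average a profile over each of the $k$ intervals $(\frac{j-1}k,\frac jk]$. For fixed $R\ge1$ set
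\[
\mathsf G_k=\big\{m\in\mathsf B_R:\ \dist\big((\Pi_km)^u,\cS\big)\le1/k\ \text{ for all }u\big\}\supset\sP .
\]

\begin{lemma}[Enlarged basin]\label{lem:flow}
Assume (S) and (F). For every $R\ge1$ there are $k,C,\lambda$ such that, with derivatives taken along $\sE_0$,
\[
\|\Phi_tm-m_*\|_\sE+\|D\Phi_t(m)\|+\|D^2\Phi_t(m)\|\le Ce^{-\lambda t},\qquad m\in\mathsf G_k,\ t\ge0 .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Near the equilibrium.} Let $J=DF_W(m_*)$, with $\|e^{tJ}\|\le Ce^{-2\lambda t}$ on $\sE_0$. The difference $z_t=\Phi_tm-m_*$ solves $\dot z=Jz+O(\|z\|_\sE^2)$. By variation of constants, there is a ball $\mathsf O\subset m_*+\sE_0$ centered at $m_*$ from which $\|z_t\|_\sE\le Ce^{-\lambda t}\|z_0\|_\sE$.

Along these orbits $DF_W(\Phi_tm)=J+O(e^{-\lambda t})$. By Gr\"onwall's lemma, the propagator of the variational equation is $O(e^{-2\lambda(t-s)})$ on $\sE_0$. The second variation solves the same equation with a source $O(e^{-4\lambda t})$. The estimate therefore holds on $\mathsf O$. Choose a smaller ball $\mathsf O'$, of radius $2a$, whose forward orbits stay in $\mathsf O$.

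\emph{Reaching $\mathsf O$.} By the chain rule, it suffices to find $k$ with $\Phi_k(\mathsf G_k)\subset\mathsf O$. Suppose instead that for every $k$ there is $m_k\in\mathsf G_k$ with $\Phi_km_k\notin\mathsf O$. Along a subsequence, $m_k$ converges weak-$*$ in $L^\infty$ to some $m$. Since $\Pi_kf\to f$ for every $f\in L^1$, the sequence $\Pi_km_k$ has the same limit. Hence $m\in\sP$.

Let $H^u_t$ and $P^u_{s,t}$ belong to the solution $\Phi_tm$. By (S), $H^u_t\to H^u_*$ uniformly in $u$. By Lemma \ref{lem:forget}(ii), $\|P^u_{0,t}\|_0\to0$ uniformly in $u$ outside a null set. Put $y^u_k(t)=P^u_{0,t}m^u_k$. As $m_k-m$ is traceless and bounded, there is $\tau$ such that $\|y_k(\tau)-m_*\|_\sE<a$ for all $k$.

For each $t$, $y_k(t)$ converges weak-$*$ to $\Phi_tm$. Thus $h^u_W[y_k(t)-\Phi_tm]\to0$, boundedly, for every $(u,t)$. For $t\le\tau$, Duhamel's formula gives
\[
\|\Phi_tm_k-y_k(t)\|_\sE\le2R\|A\|\int_0^t\|\Phi_sm_k-y_k(s)\|_\sE\,\dd s+2R\int_0^\tau\!\!\int_I\|h^u_W[y_k(s)-\Phi_sm]\|\,\dd u\,\dd s .
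\]
By dominated convergence and Gr\"onwall's lemma, $\Phi_\tau m_k\in\mathsf O'$ for large $k$. Then $\Phi_km_k\in\mathsf O$ for large $k$, a contradiction.
\end{IEEEproof}

\smallskip
In particular $\|H^u_t-H^u_*\|\le Ce^{-\lambda t}$, uniformly in $m_0\in\sP$. By Lemma \ref{lem:forget}(ii), the hypothesis of Lemma \ref{lem:dec} then holds for $(H^u_t)$ for almost every $u$, with constants independent of $u$ and $m_0$.

\subsection{Stability}
Let $\hat W$ be any graphon, and let $\hat\gamma^u_t$ solve \eqref{eq:graphon} for $\hat W$ from $\hat m_0\in\sP$. Denote its mean by $\hat m^u_t$ and its law by $\hat\nu^u_t$. Let $\gamma^u_t$ be the $W$-filter with initial profile $m_0\in\sP$, evaluated on the record of $\hat\gamma^u$.

\begin{theorem}[Stability for all times]\label{thm:stab}
Let $W$ satisfy (S) and (F), for either type of detection. There are $C,\lambda>0$ such that, for all $\hat W,m_0,\hat m_0$ and all $t,T\ge0$,
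\begin{align}
\int_I\Big(\E\|\hat\gamma^u_t-\gamma^u_t\|_1+\dK(\hat\nu^u_t,\nu^u_t)\Big)\dd u&\le C\varepsilon_t,\label{eq:stab}\\
\int_I\E\sup_{s\in[t,t+T]}\|\hat\gamma^u_s-\gamma^u_s\|_1^2\,\dd u&\le C(1+T)\,\varepsilon_t,\label{eq:window}
\end{align}
where $\varepsilon_t=\|\hat W-W\|_\square+e^{-\lambda t}\|\hat m_0-m_0\|_\sE$.

Conversely, let $W$ be any graphon such that, for some $C,\lambda>0$, \eqref{eq:stab} holds with $\hat W=W$ for all $m_0,\hat m_0,t$. Then (S) holds, and every irreducible $H\in\mathcal K$ is merging.
\end{theorem}

\begin{IEEEproof}
\emph{Proof of \eqref{eq:stab}.} Differentiating $s\mapsto\Phi_{t-s}\hat m_s$ gives
\[
\hat m_t-m_t=\Phi_t\hat m_0-\Phi_tm_0+\int_0^tD\Phi_{t-s}(\hat m_s)\,(F_{\hat W}-F_W)(\hat m_s)\,\dd s .
\]
Lemma \ref{lem:flow}, the convexity of $\sP$ and \eqref{eq:field} yield $\|\hat m_t-m_t\|_\sE\le C\varepsilon_t$. Hence $V^u_t=h^u_{\hat W}[\hat m_t]-h^u_W[m_t]$ satisfies
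\begin{equation}\label{eq:V}
\int_I\|V^u_t\|\,\dd u\le C\varepsilon_t .
\end{equation}
Apply Lemma \ref{lem:dec} with a trivial second system, integrate over $u$, and decrease $\lambda$.

\emph{Proof of \eqref{eq:window}.} Fix $u$ and omit it. Let $\hat\vartheta$ be the unnormalized version of $\hat\gamma$. Put $X_r=-\iu[V_r,\hat\vartheta_r]$ and $\Delta_s=\hat\vartheta_s-\tr(\hat\vartheta_s)\gamma_s$. By \eqref{eq:duh}, for $s\ge t$,
\[
\|\Delta_s\|_1\le2M_s,\qquad M_s=\tr\Lambda_{t,s}|\Delta_t|+\int_t^s\tr\Lambda_{r,s}|X_r|\,\dd r .
\]
The process $M$ is a nonnegative $\Q$-submartingale, and
\[
\EQ M_{t+T}\le\E\|\hat\gamma_t-\gamma_t\|_1+2\int_t^{t+T}\|V_r\|\,\dd r .
\]
Let $\tau=\inf\{s\ge t:\|\hat\gamma_s-\gamma_s\|_1>a\}$. Optional stopping gives
\[
a\,\PP(\tau\le t+T)\le\EQ\big[\|\Delta_\tau\|_1;\,\tau\le t+T\big]\le2\,\EQ M_{t+T}.
\]
Integrating over $a\in[0,2]$ bounds the expected squared supremum by $8\,\EQ M_{t+T}$. Now integrate over $u$ and use \eqref{eq:stab} and \eqref{eq:V}.

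\emph{Converse.} Since $\|\hat m^u_t-m^u_t\|_1\le\dK(\hat\nu^u_t,\nu^u_t)$, the map $\Phi_t$ is $Ce^{-\lambda t}$-Lipschitz on the complete space $\sP$. By Banach's fixed point theorem, the semiflow has a globally attracting equilibrium $m_*$. For $m,m'\in\sP$, apply the Lipschitz bound to $m_*+\theta(m-m_*)$ and $m_*+\theta(m'-m_*)$, and let $\theta\downarrow0$. This gives
\[
\|e^{tDF_W(m_*)}(m-m')\|_\sE\le Ce^{-\lambda t}\|m-m'\|_\sE .
\]
Every bounded element of $\sE_0$ is a multiple of such a difference, so (S) follows by density.

Let $H\in\mathcal K$ be irreducible and let $\rho,\gamma\in\cS$. Choose sets $J_n\subset\{u:\|H^u_*-H\|<1/n\}$ with measure in $(0,1/n)$. Take $\hat m_0=\rho$ and $m_0=\gamma$ on $J_n$, and let both equal $m_*$ elsewhere. Both means stay within $O(1/n)$ of $m_*$. So for $u\in J_n$ both Hamiltonians stay within $O(1/n)$ of $H$. For fixed $t$, \eqref{eq:stab} provides $u_n\in J_n$ with $\E\|\hat\gamma^{u_n}_t-\gamma^{u_n}_t\|_1\le2Ce^{-\lambda t}$. Letting $n\to\infty$ with Lemma \ref{lem:forget}(i) gives $\E_\rho\|\Gamma_{0,t}\rho-\Gamma_{0,t}\gamma\|_1\le2Ce^{-\lambda t}$ for the Hamiltonian $H$. Thus $H$ is merging.
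\end{IEEEproof}

\begin{remark}[Other couplings]\label{rem:coupling}
Let $\hat m_0=m_0$. By \eqref{eq:duh}, the laws of the two records on $[0,T]$ differ in total variation by at most $\int_0^T\|V^u_s\|\dd s$. A maximal coupling of the records therefore gives true solutions of the two systems that satisfy \eqref{eq:window} with $t=0$. For this coupling, the inequality of \cite{source} holds with a constant linear in $T$. We make no claim about homodyne systems driven by a common innovation.
\end{remark}

\subsection{Propagation of chaos}
We return to the $N$ particles on a weighted graph $\xi$, and fix $m_0\in\sP$. For $u\in I_q$, let $\gamma^u_t$ now be the $W$-filter of label $u$ evaluated on the record $Y^q$. If $\br^N_0=\bigotimes_q\rho^q_0$, let $m^N_0$ be the profile equal to $\rho^q_0$ on $I_q$, and put $\beta=\|m^N_0-m_0\|_\sE$. For any other initial state put $\beta=1$. In the setting of \cite{source}, where $\br_0^N=\rho_0^{\otimes N}$ and $m_0\equiv\rho_0$, we have $\beta=0$. Set
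\[
\varepsilon_{N,t}=N^{-1/2}+\|W^N-W\|_\square+\beta e^{-\lambda t}.
\]

\begin{theorem}[Propagation of chaos for all times]\label{thm:chaos}
Let $W$ satisfy (S) and (F), for either type of detection. There are $C,\lambda>0$ such that, for all $N,\xi,m_0,\br^N_0$ and all $t\ge0$,
\[
\sum_{q=1}^N\int_{I_q}\Big(\E\big\|\br^N_t-\gamma^u_t\otimes\tr_q\br^N_t\big\|_1+\dK\big(\Law(\rho^q_t),\nu^u_t\big)\Big)\dd u\le C\varepsilon_{N,t}.
\]
Here $\gamma^u_t$ occupies the $q$-th tensor factor.
\end{theorem}

\begin{IEEEproof}
In view of Lemma \ref{lem:dec}, the task is to control the fluctuations of the mean field in the averaged state $\bar\br_t$. Write $\delta=\|W^N-W\|_\square$.

\emph{Step 1: a classical representation.} Choose a basis $(E_x)$ of $\mathcal M$ with $E_x\ge0$ and $\sum_xE_x=\one$. To obtain one, take any basis of positive matrices, with sum $S$, and multiply its elements on both sides by $S^{-1/2}$. Let $(D_x)$ be the dual basis. Then $\tr D_x=1$ and
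\begin{equation}\label{eq:frame}
X=\sum_x\tr(XE_x)D_x=\sum_x\tr(XD_x)E_x .
\end{equation}
For $\mathbf x=(x_1,\dots,x_N)$, let $E_{\mathbf x}$ and $D_{\mathbf x}$ be the corresponding tensor products. Then $\pi_s(\mathbf x)=\tr(\bar\br_sE_{\mathbf x})$ is a probability distribution, and $\bar\br_s=\sum_{\mathbf x}\pi_s(\mathbf x)D_{\mathbf x}$. We write $\langle\cdot\rangle_s$ for the mean under $\pi_s$.

Let $\mu=\mu(\mathbf x)$ be the profile equal to $D_{x_q}$ on $I_q$. It belongs to $\mathsf B_{R_0}$, where $R_0=\max_x\|D_x\|_1\ge1$. We claim that every $C^2$ function $\psi$ on unit-trace profiles satisfies
\begin{equation}\label{eq:gen}
\Big|\frac{\dd}{\dd s}\langle\psi(\mu)\rangle_s-\big\langle D\psi(\mu)F_{W^N}(\mu)\big\rangle_s\Big|\le\frac CN\sup_{\mathsf B_{R_0}}\|D^2\psi\| .
\end{equation}
Indeed, $\dot\pi_s(\mathbf y)=\sum_{\mathbf x}\pi_s(\mathbf x)\tr(E_{\mathbf y}\cL^ND_{\mathbf x})$. Define the real numbers
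\[
\ell(x;y)=\tr(E_y\cL_{\tilde H}D_x),\qquad a(x,x';y,y')=-\iu\tr\big((E_y\otimes E_{y'})[A,D_x\otimes D_{x'}]\big).
\]
They sum to zero over $y$ and over $(y,y')$ respectively. Hence $\frac{\dd}{\dd s}\langle\psi(\mu)\rangle_s$ is the $\pi_s$-mean of
\[
\sum_{q}\sum_y\ell(x_q;y)\big[\psi(\mu^{q,y})-\psi(\mu)\big]+\frac1N\sum_{p<q}\xi_{pq}\sum_{y,y'}a(x_p,x_q;y,y')\big[\psi(\mu^{p,y;q,y'})-\psi(\mu)\big],
\]
where the superscripts indicate the modified coordinates of $\mathbf x$.

These rates may be negative. However, their absolute values add up to at most $CN$, and each modification moves $\mu$ by at most $C/N$ in $\sE$. The second-order Taylor remainders are thus bounded by the right side of \eqref{eq:gen}. By \eqref{eq:frame},
\[
\sum_y\ell(x;y)(D_y-D_x)=\cL_{\tilde H}D_x,\qquad\sum_{y,y'}a(x,x';y,y')(D_y-D_x)=-\iu[A^{D_{x'}},D_x],
\]
and symmetrically for the second coordinate. So the first-order terms add up to $D\psi(\mu)F_{W^N}(\mu)$, which proves \eqref{eq:gen}.

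\emph{Step 2: local averages are nearly positive.} Take $k$ from Lemma \ref{lem:flow} with $R=2R_0+2$. Let $\mathsf U$ be the relatively open set of unit-trace profiles with $\dist((\Pi_km)^u,\cS)<1/(2k)$ for all $u$. We show that, whatever the state $\bar\br_s$,
\begin{equation}\label{eq:bad}
\pi_s(\mu\notin\mathsf U)\le Ce^{-cN}.
\end{equation}
Each of the $k$ values of $\Pi_k\mu$ has the form $\bar D=\sum_qw_qD_{x_q}$, with $0\le w_q\le k/N$ and $\sum_qw_q=1$. Fix a unit vector $\phi$ and put $b(x)=-\langle\phi,D_x\phi\rangle$. By \eqref{eq:frame}, $\sum_xb(x)E_x=-|\phi\rangle\langle\phi|\le0$. For $0\le\theta'\le\theta\le1$ it follows that
\[
0\le\sum_xe^{\theta'b(x)}E_x\le(1+C\theta^2)\one .
\]
Take the tensor product of these operators with $\theta'=\theta Nw_q/k$ at site $q$, and evaluate it in $\bar\br_s$. This gives
\[
\Big\langle\exp\Big(-\frac{\theta N}{k}\langle\phi,\bar D\phi\rangle\Big)\Big\rangle_s\le e^{CN\theta^2}.
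\]
For fixed $\epsilon>0$ and small $\theta$, Markov's inequality yields $\pi_s(\langle\phi,\bar D\phi\rangle<-\epsilon)\le e^{-cN}$. Using a finite net of unit vectors, we get $\bar D\ge-2\epsilon\one$ outside an event of probability $Ce^{-cN}$. A unit-trace matrix with this lower bound is within $4d\epsilon$ of its normalized positive part. Choosing $\epsilon<1/(8dk)$ proves \eqref{eq:bad}.

\emph{Step 3: concentration for all times.} We prove that every linear functional $f$ on $\sE$ of norm at most one satisfies
\begin{equation}\label{eq:conc}
\big\langle f(\mu-m_t)^2\big\rangle_t\le C\varepsilon_{N,t}^2 .
\end{equation}
Let $\zeta$ be a smooth $[0,1]$-valued function on unit-trace matrices, equal to one within distance $1/(2k)$ of $\cS$ and to zero beyond distance $1/k$. Put
\[
\chi(X)=\zeta(X)X+(1-\zeta(X))\one/d,\qquad\Psi(m)=m-\Pi_km+\chi(\Pi_km).
\]
The map $\Psi$ has bounded first and second derivatives, is the identity on $\mathsf U$, and sends $\mathsf B_{R_0}$ into $\mathsf G_k$. Fix $t$, and for $0\le s\le t$ define
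\[
g_s(m)=f\big(\Phi_{t-s}\Psi(m)-m_t\big),\qquad y(s)=\langle g_s(\mu)^2\rangle_s .
\]
We have $\partial_t\Phi_t=D\Phi_t\,F_W$. So Lemma \ref{lem:flow} gives, on $\mathsf B_{R_0}$,
\[
|g_s|\le C,\qquad|\partial_sg_s|+\|Dg_s\|+\|D^2g_s\|\le Ce^{-\lambda(t-s)},
\]
and $\partial_sg_s+Dg_s\,F_W=0$ on $\mathsf U$.

Apply \eqref{eq:gen} to $\psi=g_s^2$. On $\{\mu\in\mathsf U\}$, the time derivative and the first-order term combine into $2g_sDg_s(F_{W^N}-F_W)$, which we bound by \eqref{eq:field}. On the complement we use \eqref{eq:bad}. We obtain
\[
y'(s)\le Ce^{-\lambda(t-s)}\big(\delta\sqrt{y(s)}+N^{-1}\big).
\]
Thus $y^*=\sup_{[0,t]}y$ satisfies $y^*\le y(0)+C\delta\sqrt{y^*}+C/N$, and so $y^*\le C(y(0)+\delta^2+N^{-1})$.

For any initial state, Lemma \ref{lem:flow} gives $|g_0|\le Ce^{-\lambda t}$ on $\mathsf B_{R_0}$, so $y(0)\le Ce^{-2\lambda t}$. For a product state, the $D_{x_q}$ are independent under $\pi_0$, with means $\rho^q_0$. Pass from $m^N_0$ to $\mu$ one coordinate at a time. At each step the first-order variation of $g_0^2$ has mean zero, and the remainder is $O(N^{-2})$. Hence
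\[
y(0)\le g_0(m^N_0)^2+C/N\le C\beta^2e^{-2\lambda t}+C/N .
\]
Finally, $g_t(\mu)=f(\mu-m_t)$ on $\mathsf U$. Together with \eqref{eq:bad}, this proves \eqref{eq:conc}.

\emph{Step 4: back to the conditional state.} Fix $u\in I_q$. Apply Lemma \ref{lem:dec} to particle $q$ with Hamiltonian $H^u_t$, the other particles forming the second system. The coupling is
\[
V^u_t=\frac1N\sum_{p\ne q}\xi_{pq}A_{pq}-\big(h^u_W[m_t]\big)_q .
\]
Write $A=\sum_\alpha B_\alpha\otimes A_\alpha$ and $f_\alpha(m)=\int_IW^N(u,v)\tr(A_\alpha m^v)\,\dd v$. Then
\[
V^u_t=\sum_\alpha(B_\alpha)_q\,O_\alpha+\big(h^u_{W^N}[m_t]-h^u_W[m_t]\big)_q,\qquad O_\alpha=\frac1N\sum_p\xi_{pq}(A_\alpha)_p-f_\alpha(m_t).
\]
Compare the observables $(A_\alpha)_p$ in the state $\bar\br_t$ with the random variables $\tr(A_\alpha D_{x_p})$ under $\pi_t$. They have the same means, and the same mixed second moments at distinct sites. Only $N$ diagonal terms, each $O(N^{-2})$, can differ. By \eqref{eq:conc},
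\[
\tr(\bar\br_tO_\alpha^2)\le\langle f_\alpha(\mu-m_t)^2\rangle_t+C/N\le C\varepsilon_{N,t}^2 .
\]
The triangle inequality for $V\mapsto\|V\bar\br_t^{1/2}\|_2$ and \eqref{eq:field} now give
\[
\int_I\sqrt{\tr\big(\bar\br_t(V^u_t)^2\big)}\,\dd u\le C\varepsilon_{N,t}.
\]
The initial term $\|\cR_0\br^N_0\|_1$ has integral over $u$ at most $2\beta$. Integrating the bound of Lemma \ref{lem:dec} over $u$ and decreasing $\lambda$ completes the proof.
\end{IEEEproof}

\begin{remark}[Several particles, random graphs]
Let $q_1,\dots,q_n$ be distinct and $u_j\in I_{q_j}$. By telescoping and contractivity of the partial trace, their joint marginal satisfies
\[
\Big\|\rho^{q_1\dots q_n}_t-\bigotimes_j\gamma^{u_j}_t\Big\|_1\le\sum_j\big\|\br^N_t-\gamma^{u_j}_t\otimes\tr_{q_j}\br^N_t\big\|_1 .
\]
For uniformly sampled particles and labels, the mean error is therefore at most $Cn\,\varepsilon_{N,t}$.

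Theorem \ref{thm:chaos} also applies conditionally on a random graph. Replacing the weights by independent Bernoulli variables with those means, as in \cite{source}, changes the step kernel by $O(N^{-1/2})$ in expected cut norm. This follows from Hoeffding's inequality and a union bound over the $4^N$ pairs of vertex sets. The bound, averaged over the graph, keeps the same order.
\end{remark}

\section{Examples}\label{sec:examples}
Merging can be checked through the following condition on the measurement operator.
\begin{itemize}
\item[(R)] For homodyne detection: $e^{xL}/\|e^{xL}\|$ has a rank-one limit point as $x\to+\infty$. For photon counting: $L$ has rank one, or has an algebraically simple eigenvalue of strictly largest modulus.
\end{itemize}
In the homodyne case, an algebraically simple eigenvalue of strictly largest real part suffices. So (R) holds on an open dense set of matrices. It holds for $\sigma_z$ under homodyne detection, and for the lowering operator $\sigma_-$ in both schemes.

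\begin{proposition}\label{prop:merge}
Under (R), every irreducible Hamiltonian is merging, for every $\eta\in(0,1]$.
\end{proposition}

\begin{IEEEproof}
For counting with $L$ of rank one, the first click almost surely sends both filters to the same state, by the proof of Lemma \ref{lem:forget}(i). We turn to the other cases.

Let $\Sigma$ be the closure of the union over $t$ of the supports of the $\Q$-laws of $\Lambda_{0,t}$. It suffices to find $K\in\Sigma$ such that $K\rho$ and $K\gamma$ are nonzero and have normalizations at distance less than $\varepsilon$. Indeed, this condition is open, and the density of $\PP_\rho$ is positive where it holds.

In the two schemes, $\Sigma$ is the closure of the set of products
\[
\prod_{j=1}^ne^{t_j(\cL_H-\frac12\cC^2+c_j\cC)},\qquad\text{respectively}\qquad e^{t_n(\cL_H-\cC)}\mathcal J\cdots\mathcal Je^{t_0(\cL_H-\cC)},
\]
with $t_j\ge0$ and $c_j\in\mathbb R$. The first description is the Stroock--Varadhan support theorem \cite{sv,gp}, and the second is the explicit solution. In particular, $\Sigma$ is stable under left multiplication by $e^{x\cC}$, respectively by $\mathcal J^n$. After rescaling, and along a subsequence, these maps converge by (R) to $X\mapsto\langle b,Xb\rangle\,|a\rangle\langle a|$ for some unit vectors $a,b$. It therefore suffices to find one product $K$ such that both $\langle b,(K\rho)b\rangle$ and $\langle b,(K\gamma)b\rangle$ are nonzero.

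Since $\EQ\Lambda_{0,t}\rho$ is positive definite for large $t$, some product works for $\rho$. Likewise, some product works for $\gamma$. We may give them the same length. In the homodyne case, add factors with $t_j=0$. In the counting case, add final clicks, using that $b$ is an eigenvector of $L^\dag$ with nonzero eigenvalue. For this length, both quantities are analytic in the parameters and not identically zero. Hence they are simultaneously nonzero at some point with all $t_j>0$.
\end{IEEEproof}

\begin{proposition}\label{prop:ex}
Assume (R). Then (S) and (F) hold for every graphon $W$ in each of the following cases.
\begin{itemize}
\item[(i)] $\tilde H$ is irreducible, and $\|A\|$ is below a positive threshold that depends only on $\tilde H$ and $L$.
\item[(ii)] $L$ is diagonal with distinct eigenvalues. For every diagonal state $\rho$ and every $\theta\in[0,1]$, the nonzero off-diagonal entries of $\tilde H+\theta A^\rho$ form a connected graph on $\{1,\dots,d\}$.
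\end{itemize}
\end{proposition}

\begin{IEEEproof}
(i) Let $\|e^{t\cL_{\tilde H}}\|_0\le C_1e^{-\lambda_1t}$. The quadratic part of $F_W$ takes values in $\sE_0$, and its derivative has norm at most $4\|A\|$ on $\sP$. Suppose $4C_1\|A\|<\lambda_1$. Gr\"onwall's lemma shows that $\Phi_t$ on $\sP$, and its linearization on $\sE_0$, contract exponentially. This gives (S). Irreducibility is an open property, by compactness of the Grassmannians. So Proposition \ref{prop:merge} gives (F) for small $\|A\|$.

(ii) The profile $m_*\equiv\one/d$ is an equilibrium. The invariant subspaces of $L$ are coordinate subspaces, so the Hamiltonians in (ii) are irreducible. Proposition \ref{prop:merge} gives (F). The linearization at $m_*$ acts at label $u$ as $\cL_{H^u_*}$, and it decays uniformly by Lemma \ref{lem:forget}(ii).

It remains to prove attraction. Since $L$ is normal, $\frac{\dd}{\dd t}\|m^u_t\|_2^2=-\|[L,m^u_t]\|_2^2$. The off-diagonal part of $m^u_t$ is thus square integrable in time. Its first two time derivatives are bounded, so it tends to zero together with its derivative. Let $(H,m)$ be a limit point of $(H^u_t,m^u_t)$. Then $m$ is diagonal, and $H_{ij}(m_{ii}-m_{jj})=0$ for $i\ne j$. By dominated convergence in $v$, $H=\tilde H+\theta A^\rho$ for a diagonal state $\rho$ and $\theta=\int_IW(u,v)\dd v$. Connectedness forces $m=\one/d$. Dominated convergence in $u$ gives $m_t\to m_*$ in $\sE$.
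\end{IEEEproof}

\smallskip
For instance, take the homodyne qubit model of \cite{source} and replace its feedback by a constant drive:
\[
L=\sigma_z,\qquad\tilde H=\sigma_z+\omega\sigma_x,\qquad A=g\,(\sigma_+\otimes\sigma_-+\sigma_-\otimes\sigma_+).
\]
Here $A^\rho=0$ for diagonal $\rho$. By case (ii), both theorems hold for every $\omega\ne0$, every coupling $g\in\mathbb R$, every efficiency and every graphon.

Without merging, stability can fail at large times even when the initial data agree. This happens in the unitary counting model of \cite{source}. There the record is a Poisson process of rate one, so our coupling is the same as theirs.

\begin{proposition}
Consider photon counting with $\eta=1$, $L=e^{-\iu\pi\sigma_x/4}$, $\tilde H=0$ and $A=\frac12(\sigma_z\otimes\one+\one\otimes\sigma_z)$. The graphon $W\equiv1$ satisfies (S), and its equilibrium Hamiltonian is irreducible. Yet for every $\hat W\equiv w\in(0,1)$ and every common pure initial state, $\E\|\hat\gamma^u_t-\gamma^u_t\|_1^2\to2$ as $t\to\infty$.
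\end{proposition}

\begin{IEEEproof}
Up to scalars, the two Hamiltonians are $\sigma_z/2$ and $w\sigma_z/2$. The averaged equation is thus linear and irreducible, which gives (S).

The Bloch vectors $r_t,\hat r_t$ have unit length. Between clicks they rotate with generators $\Omega$ and $w\Omega$, where $\Omega$ generates the rotations about the $z$-axis. At a click, both undergo the quarter turn $U$ about the $x$-axis. Hence $M_t=\E[\hat r_tr_t^{\mathsf T}]$ solves
\[
\dot M=w\Omega M-M\Omega+UMU^{\mathsf T}-M .
\]
Suppose that this generator has a complex eigenvector $M$ with eigenvalue $z$ and $\operatorname{Re}z\ge0$. Taking the real part of the Hilbert--Schmidt product with $M$ gives $UMU^{\mathsf T}=M$. It follows that $(w\Omega-z)M=M\Omega$. The kernel of $M$ is invariant under $U$ and $\Omega$, which together act irreducibly on $\mathbb C^3$. So $M$ is invertible, and $w\Omega-z$ is similar to $\Omega$. Comparing spectra gives $z=0$ and $w=1$, a contradiction. Thus $M_t\to0$, and $\E\|\hat\gamma^u_t-\gamma^u_t\|_1^2=2-2\tr M_t\to2$.
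\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
Under (S) and (F), the finite-dimensional quantum graphon system is Lipschitz in the cut norm and approximates the observed $N$-particle system, with constants independent of time. For irreducible filters, these assumptions characterize the stability estimate \eqref{eq:stab}. We have not proved that the order $N^{-1/2}$ is optimal. We have also not treated feedback, for which the mean no longer solves a closed equation.

\end{document}
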